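# Centering large sample covariance matrices with infinite variance: the effect of skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ and $\mathbf S$ be the sample covariance matrices, with and without empirical centering, of a $p\times n$ array of i.i.d. variables whose normalized sums converge to a strictly $\alpha$-stable law, and let $p/n\to c\in(0,\infty)$. The common limiting spectral distribution of the two matrices ignores the asymmetry of this law. We show that their difference does not. We determine explicitly the limit of $\operatorname{tr}g(\mathbf S)-\operatorname{tr}g(\mathcal S)$, and prove that the formula known under four moments remains valid if and only if the stable law is symmetric. In the asymmetric case the two matrices also differ in the average behavior of their eigenvectors, along directions correlated with the all-ones vector. For $c<1$ we find the limit of $\det\mathcal S/\det\mathbf S$. It follows that, when $1<\alpha<2$ and the tails are unbalanced, Hotelling's test rejects a true null hypothesis with probability tending to one.

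*MSC:* 60B20; 60E07; 62H15

*Keywords:* Sample covariance matrix; Empirical centering; Heavy tails; Eigenvectors and eigenvalues; Hotelling's $T^2$

## 1. Introduction

Take i.i.d. real random variables $X_{ij}$, $i,j\ge1$, and regard $\mathbf x_j=(X_{1j},\dots,X_{pj})^T$, $j\le n$, as a sample with mean $\bar{\mathbf x}$. For a scale $a_n>0$ form
$$\mathcal S=\frac1{a_n^2}\sum_{j=1}^n(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})^T,\qquad \mathbf S=\frac1{a_n^2}\sum_{j=1}^n\mathbf x_j\mathbf x_j^T .$$
These matrices differ by rank one, so they share their limiting spectral distribution $F$ when it exists. Let $\underline m(z)$ be the Stieltjes transform of the limiting spectral distribution of the companion matrix $(a_n^{-2}\mathbf x_j^T\mathbf x_l)_{j,l\le n}$.

First, suppose that the entries have mean zero, variance one and a finite fourth moment, and take $a_n=\sqrt n$. Pan [12] showed that centering shifts the linear spectral statistics by a nonrandom amount. His argument rests on the limit
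$$\frac{\det(\mathcal S-z\mathbf I)}{\det(\mathbf S-z\mathbf I)}\xrightarrow{i.p.}-z\underline m(z),\tag{1.1}$$
which is (2.53) in [12]. He also showed that centering does not affect the limiting behavior of the eigenvector-weighted spectral distribution. Zheng, Bai and Yao [16] interpreted the shift as a substitution of $n-1$ for $n$, and the same substitution was recently found for Schott's statistic with heavy-tailed data [7]. Local results for $\mathcal S$ under higher moment conditions are in [5].

Secondly, suppose that the tails have index $\alpha<2$. The law $F$ was found by Belinschi, Dembo and Guionnet [1], following [8] and [2]. It depends on $\alpha$ and $c$, but not on how the tail is divided between the two signs. Linear statistics of heavy-tailed Wigner matrices fluctuate on the scale $\sqrt n$ [3], so a bounded shift should not be expected to appear in a central limit theorem. It does appear when $\mathcal S$ and $\mathbf S$ are computed from the same sample.

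Thirdly, for $p=1$ the ratio $\mathcal S/\mathbf S$ is a function of Student's statistic. Logan, Mallows, Rice and Shepp [11] showed that the limit law of this statistic does depend on the balance of the tails.

This raises the question whether (1.1), which expresses the effect of centering through the limiting spectrum alone, survives infinite variance. To our knowledge it has not been considered. We answer it under the following conditions, in which $X=X_{11}$.

1. $p/n\to c\in(0,\infty)$.
2. One of the following holds.
   - (a) $0<\alpha<2$, the function $P(|X|>t)$ is regularly varying with index $-\alpha$, and $P(X>t)/P(|X|>t)\to(1+\theta)/2$. If $\alpha>1$, then $EX=0$. If $\alpha=1$, then $\theta=0$ and $na_n^{-1}E[X;|X|\le a_n]$ has a finite limit $\omega$.
   - (b) $\alpha=2$, $X$ is nondegenerate, $EX=0$, and $E[X^2;|X|\le t]$ is slowly varying.
3. $a_n$ solves $nE(1-e^{-X^2/a_n^2})=1$.

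Condition 2 is the classical condition for $a_n^{-1}\sum_{j\le n}X_{1j}$ to converge to a strictly stable law. If $EX^2=1$, then $a_n\sim\sqrt n$. Put $\rho=\alpha/2$ and $\beta=(1+\alpha)/2$. Set $\omega=0$ if $\alpha=2$, and
$$\omega=\frac{\theta\rho\,\Gamma(1-\beta)}{\Gamma(1-\rho)\Gamma(\beta)}\qquad\text{if }\alpha\ne1,2.$$
In every case, $\omega=0$ exactly when the stable limit is symmetric.

For $s>0$ and $A\ge0$ define
$$I_s(A)=\int_0^\infty t^{s-1}\exp(-t-At^{\rho})\,dt .$$
Given $u>0$, put $\lambda=u^{-\rho}$ and let $(A,B)$ be the unique positive solution (see Lemma 2) of
$$A=\frac{c\lambda I_\rho(B)}{\Gamma(\rho)},\qquad B=\frac{\lambda I_\rho(A)}{\Gamma(\rho)}.\tag{1.2}$$
These equations describe the limiting spectrum:
$$I_1(A)=u\,\underline m(-u),\qquad I_1(B)=\int \frac u{x+u}\,dF(x).$$
The asymmetry enters through
$$W=c\lambda^2\omega^2I_\alpha(A)I_\alpha(B).\tag{1.3}$$

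**Theorem 1.** *Suppose that Conditions 1–3 hold. Then for every $u>0$,*
$$\frac{\det(\mathcal S+u\mathbf I)}{\det(\mathbf S+u\mathbf I)}\xrightarrow{i.p.}\phi(u):=I_1(A)-\frac{I_\beta(A)^2}{I_\alpha(A)}\,\frac W{1+W}>0.\tag{1.4}$$
*There is an a.e. unique function $\xi:(0,\infty)\to[0,1]$ with $\int\xi(x)(x+u)^{-1}dx=-\log\phi(u)$ for all $u>0$. If $g$ is locally absolutely continuous on $[0,\infty)$, and either $g'$ is integrable or $(1+x)g'(x)$ is bounded, then*
$$\operatorname{tr}g(\mathbf S)-\operatorname{tr}g(\mathcal S)\xrightarrow{i.p.}\int_0^\infty g'(x)\xi(x)\,dx.\tag{1.5}$$
*In particular, (1.1) holds on $\mathbb C\setminus[0,\infty)$ if and only if $\omega=0$.*

**Remark 1.** Let $\mathbf S^{(1)}$ be $\mathbf S$ with the first observation omitted. By Lemma 2, the ratio $\det(\mathbf S^{(1)}+u\mathbf I)/\det(\mathbf S+u\mathbf I)$ converges in law to a variable with mean $I_1(A)$, which is nondegenerate for $\alpha<2$. So even for symmetric entries, centering does not act like the loss of an observation. The sign of the correction in (1.4) reflects a general fact: for i.i.d. vectors $\mathbf x_j$ with any law,
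$$E\frac{\det(\mathcal S+u\mathbf I)}{\det(\mathbf S+u\mathbf I)}\le E\frac{\det(\mathbf S^{(1)}+u\mathbf I)}{\det(\mathbf S+u\mathbf I)}.\tag{1.6}$$

We next turn to eigenvectors. Following [12], for a unit vector $\mathbf w$ and a symmetric matrix $\mathbf M$ with orthonormal eigenvectors $\mathbf u_i$ and eigenvalues $\mu_i$, let
$$F_1^{\mathbf M}(x)=\sum_i(\mathbf w^T\mathbf u_i)^2\,1\{\mu_i\le x\}.$$
Write $\mathbf 1$ for an all-ones vector and put
$$\kappa=\frac{\lambda\omega I_\beta(A)I_\beta(B)}{1+W},\qquad \phi^*=I_1(B)-\frac{I_\beta(B)^2}{I_\alpha(B)}\,\frac W{1+W}.\tag{1.7}$$

**Theorem 2.** *Under Conditions 1–3 the following conclusions hold.*

(a) *If $\mathbf w=\mathbf w_n$ are nonrandom unit vectors with $(\mathbf w^T\mathbf 1)^2/p\to\tau$, then for every $u>0$,*
$$\int\frac u{x+u}\,d\big(F_1^{\mathcal S}-F_1^{\mathbf S}\big)(x)\xrightarrow{i.p.}\frac{\tau c\kappa^2}{\phi}.$$
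*This limit is nonzero exactly when $\tau\omega\neq0$.*

(b) *If $\mathbf w=\mathbf 1/\sqrt p$, then $F_1^{\mathbf S}$ and $F_1^{\mathcal S}$ converge weakly, in probability, to nonrandom distributions $G$ and $\mathcal G$ determined by*
$$\int\frac{u\,dG(x)}{x+u}=\phi^*,\qquad\int\frac{u\,d\mathcal G(x)}{x+u}=\phi^*+\frac{c\kappa^2}{\phi}.$$
*If $\omega=0$, then $F=G=\mathcal G$. If $\omega\ne0$ and $\alpha\ne1$, the three distributions are pairwise distinct.*

**Remark 2.** Suppose that $\alpha>1$ and that a constant $\mu\neq0$ is added to every entry, with $a_n$ unchanged. This does not alter $\mathcal S$, and (1.4) is replaced by
$$\frac{a_n^2}{\mu^2np}\,\frac{\det(\mathbf S+u\mathbf I)}{\det(\mathcal S+u\mathbf I)}\xrightarrow{i.p.}\int\frac{d\mathcal G(x)}{x+u}.\tag{1.8}$$

Finally, consider $g(x)=\log x$, which Theorem 1 does not cover. Hotelling's statistic $T^2$ for the hypothesis of zero mean satisfies $1+T^2/(n-1)=\det\mathbf S/\det\mathcal S$. For $c<1$ let $A_0$ be the solution of $I_1(A_0)=1-c$, and put
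$$W_0=\frac{c\,\omega^2\Gamma(\rho)^2I_\alpha(A_0)}{\rho\, I_\rho(A_0)^2},\qquad \phi_0=1-c-\frac{I_\beta(A_0)^2}{I_\alpha(A_0)}\,\frac{W_0}{1+W_0}.\tag{1.9}$$

**Theorem 3.** *Suppose that Conditions 1–3 hold with $c<1$. Then $\mathbf S$ and $\mathcal S$ are invertible with probability tending to one, and*
$$\frac{\det\mathcal S}{\det\mathbf S}\xrightarrow{i.p.}\phi_0>0,\qquad\frac{n-p}{p(n-1)}\,T^2\xrightarrow{i.p.}\frac{(1-c)(1-\phi_0)}{c\,\phi_0}.\tag{1.10}$$
*The last limit equals $1$ if $\omega=0$ and exceeds $1$ otherwise. Hence, if $1<\alpha<2$ and $\theta\ne0$, Hotelling's test at any fixed level in $(0,1)$ rejects the true hypothesis of zero mean with probability tending to one.*

**Remark 3.** Theorem 3 also holds for observations $\mathbf T_n^{1/2}\mathbf x_j$ with any nonsingular $\mathbf T_n$, because the ratio of determinants is unchanged. Under four moments, Pan and Zhou [13] proved a central limit theorem for $T^2$ around its Gaussian value. For symmetric entries, the value $\phi_0=1-c$ can be obtained by randomizing signs, as in Eaton and Efron [9]. As $c\downarrow0$ the last limit in (1.10) tends to $1+\omega^2\Gamma(\beta)^2/\rho$, which is about $2.37$ for $\alpha=3/2$ and $\theta=\pm1$.

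We do not treat general population matrices in Theorems 1 and 2, nor the case $\alpha=1$ with unbalanced tails or a divergent truncated mean.

The analysis of diagonal resolvent entries by Schur complements and Laplace transforms is taken from [8, 2, 1]. The new step concerns the sum of *all* entries of the resolvent, which is not a local quantity and is not controlled by rank inequalities. We bound its increments through a least squares representation. We then show that it is determined by two weighted averages that satisfy a closed linear system.

Sections 2, 3 and 4 contain the proofs of Theorems 1, 2 and 3. Constants $C$ do not depend on $n$ and may change between occurrences, and $|\cdot|$ is the Euclidean norm. Standard facts on regular variation are used as in [4].

## 2. Proof of Theorem 1 and (1.6)

### 2.1. The law of an entry

Fix $u>0$, let $\mathbf Y$ be the $p\times n$ matrix with entries $X_{ij}/(a_n\sqrt u)$, and let $Y$ denote one entry. We claim that for $s>0$,
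$$\begin{aligned}\Lambda_n(s)&:=nE(1-e^{-sY^2})\to\lambda s^\rho,\\ \psi_n(s)&:=nE(Ye^{-sY^2})\to\psi(s):=\lambda\omega\Gamma(\beta)s^{\beta-1}.\end{aligned}\tag{2.1}$$
By scaling it suffices to take $u=1$. By Karamata's Tauberian theorem, $E(1-e^{-sX^2})$ is regularly varying at $0$ with index $\rho$, which gives the first limit.

For $\alpha<2$ the same theorem gives $nP(|Y|>y)\to y^{-\alpha}/\Gamma(1-\rho)$. If also $\alpha\ne1$, then Karamata's theorem, together with $EY=0$ when $\alpha>1$, yields
$$\psi_n(s)\to\frac{\theta\alpha}{\Gamma(1-\rho)}\int_0^\infty y^{-\alpha}\big(e^{-sy^2}-1\{\alpha>1\}\big)dy=\frac{\theta\rho\,\Gamma(1-\beta)}{\Gamma(1-\rho)}s^{\beta-1}.$$
If $\alpha=1$, the odd function $y(e^{-sy^2}-1\{|y|\le1\})$ contributes zero in the limit because $\theta=0$, and so $\psi_n(s)\to\omega$. If $\alpha=2$, then $nE[Y^2;|Y|\le K]\to1$ and $nE[|Y|;|Y|>K]\to0$ for every $K>0$. Since $EY=0$, this gives $\limsup|\psi_n(s)|\le sK$ for every $K>0$. Thus (2.1) holds.

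The next four subsections use only that $\mathbf Y$ has i.i.d. entries satisfying (2.1) for some $\lambda>0$, and that $p/n\to c$. We record three consequences of (2.1). Since $1-e^{-x}\ge\min(x,1)/2$ and $\psi_n(1)$ is bounded,
$$nP(|Y|>K)\le2\Lambda_n(K^{-2}),\qquad nE[Y^2;|Y|\le K]+n\big|E[Y;|Y|\le K]\big|\le C_K.\tag{2.2}$$
Let $\mathbf y$ consist of at most $Cn$ independent copies of $Y$, and let $\mathbf y^K$ have coordinates $y_i1\{|y_i|\le K\}$. Then for nonrandom $\mathbf b$,
$$E(\mathbf b^T\mathbf y^K)^2\le C_K|\mathbf b|^2/n.\tag{2.3}$$
We abbreviate $\mathbf y^1$ to $\hat{\mathbf y}$. Finally,
$$\sup_{s>0}\frac{|\psi_n(s)-\psi(s)|}{s^{-1/2}+s^2}\to0.\tag{2.4}$$
Indeed, the $\psi_n$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. Near $0$ and $\infty$ we use $-1/2<\beta-1\le1/2$ and
$$|\psi_n(s)|\le C_K(1+s)+s^{-1/2}nP(|Y|>K).$$

### 2.2. A least squares representation

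Define
$$\mathbf Q=(\mathbf I+\mathbf Y^T\mathbf Y)^{-1},\quad\mathbf R=(\mathbf I+\mathbf Y\mathbf Y^T)^{-1},\quad\mathbf h=\mathbf Q\mathbf 1,\quad\mathbf k=\mathbf Y\mathbf h,\quad\Phi=\mathbf 1^T\mathbf Q\mathbf 1,$$
and write $q_j=Q_{jj}$ and $r_i=R_{ii}$. These diagonal entries lie in $(0,1]$. By the matrix determinant lemma, the ratio in (1.4) equals $\Phi/n$.

For every $\mathbf b\in\mathbb R^n$ we have $\mathbf b^T\mathbf Q\mathbf b=\min_{\mathbf v}(|\mathbf b-\mathbf Y^T\mathbf v|^2+|\mathbf v|^2)$. Moreover,
$$|\mathbf 1-\mathbf Y^T\mathbf v|^2+|\mathbf v|^2=\Phi+(\mathbf v-\mathbf k)^T\mathbf R^{-1}(\mathbf v-\mathbf k),\qquad\Phi=|\mathbf h|^2+|\mathbf k|^2\le n.\tag{2.5}$$
Thus deleting columns of $\mathbf Y$ lowers $\Phi$, and deleting rows raises it.

Let $\delta_J$ be the absolute change in $\Phi$ when a set $J$ of columns, or of rows, is deleted. For $\mathbf b$ supported on $J$,
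$$(\mathbf b^T\mathbf h)^2\le\delta_J\,\mathbf b^T\mathbf Q\mathbf b\quad\text{(columns)},\qquad(\mathbf b^T\mathbf k)^2\le\delta_J\,\mathbf b^T\mathbf R\mathbf b\quad\text{(rows)}.\tag{2.6}$$
For the first inequality, note that $\Phi-\delta_J\le(\mathbf 1-t\mathbf b)^T\mathbf Q(\mathbf 1-t\mathbf b)$ for all real $t$, and optimize over $t$. For the second, let $\mathbf v$ minimize (2.5) among vectors vanishing on $J$, and apply the Cauchy–Schwarz inequality to $\mathbf b^T\mathbf k=\mathbf b^T(\mathbf k-\mathbf v)$.

Let $\mathbf y$ be the first column of $\mathbf Y$ and $\mathbf z^T$ its first row. A prime indicates that $\mathbf y$ has been deleted, and a double prime that $\mathbf z^T$ has been deleted. The Schur complement and Sherman–Morrison formulas give
$$\begin{aligned}q_1&=\frac1{1+\mathbf y^T\mathbf R'\mathbf y},&h_1&=q_1(1-\mathbf y^T\mathbf k'),&\Phi-\Phi'&=h_1^2/q_1,\\ r_1&=\frac1{1+\mathbf z^T\mathbf Q''\mathbf z},&k_1&=r_1\,\mathbf z^T\mathbf h'',&\Phi''-\Phi&=k_1^2/r_1.\end{aligned}\tag{2.7}$$
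They also give $\mathbf k-\mathbf k'=h_1\mathbf R'\mathbf y$ and $\mathbf R'-\mathbf R=q_1\mathbf R'\mathbf y\mathbf y^T\mathbf R'$, with analogous formulas for the row. Hence
$$\begin{aligned}|\mathbf k-\mathbf k'|^2&\le\Phi-\Phi',&\sum_i|r_i-r_i'|&\le1,\\ |\mathbf h-\mathbf h''|^2&\le\Phi''-\Phi,&\sum_j|q_j-q_j''|&\le1.\end{aligned}\tag{2.8}$$
Padding $\mathbf k''$ with a zero and using (2.5), we also get $|\mathbf k-\mathbf k''|^2\le\Phi''-\Phi$.

### 2.3. Boundedness of the increments

**Lemma 1.** *Let $D$ be the maximum of $E(h_1^2/q_1)$ and $E(k_1^2/r_1)$ over $\mathbf Y$ and all its upper left submatrices. Then $D\le C$.*

*Proof.* By (2.5) and (2.7), $D\le n$. Deleting lines one at a time and using exchangeability shows that $E\delta_J\le|J|D$ for every nonrandom $J$ and every submatrix.

Consider the row increment of any submatrix,
$$\Delta=\frac{(\mathbf z^T\mathbf h'')^2}{1+\mathbf z^T\mathbf Q''\mathbf z}.$$
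Let $J=\{j:|z_j|>1\}$, and let $\delta_J$ refer to the matrix without the row $\mathbf z^T$. Since $\|\mathbf Q''\|\le1$,
$$(\mathbf z-\hat{\mathbf z})^T\mathbf Q''(\mathbf z-\hat{\mathbf z})\le\big((\mathbf z^T\mathbf Q''\mathbf z)^{1/2}+|\hat{\mathbf z}|\big)^2\le(1+\mathbf z^T\mathbf Q''\mathbf z)(1+|\hat{\mathbf z}|^2).$$
By (2.6), it follows that
$$\Delta\le2(\hat{\mathbf z}^T\mathbf h'')^2+2(1+|\hat{\mathbf z}|^2)\delta_J.$$
We use this bound on the event $\Omega_K=\{\max_j|z_j|>K\}$. On its complement we use $\Delta\le((\mathbf z^K)^T\mathbf h'')^2$. The row $\mathbf z$ is independent of the other rows and $|\mathbf h''|^2\le n$, so (2.3) gives
$$E\Delta\le C_K+2D\,E\big[|J|(1+|\hat{\mathbf z}|^2);\Omega_K\big].$$
Both $|J|$ and $|\hat{\mathbf z}|^2$ are sums of independent $[0,1]$-valued variables whose total mean is bounded. Hence all their moments are bounded. By (2.2), the last expectation is therefore at most $1/8$ for a large fixed $K$ and all large $n$.

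A column increment is at most $2+2(\mathbf y^T\mathbf k')^2/(1+\mathbf y^T\mathbf R'\mathbf y)$. The same argument applies to it, using the second inequality in (2.6). Altogether $D\le C_K+D/2$. ∎

### 2.4. Convergence of the diagonal entries

The next lemma is essentially known from [1]. We include a proof because two of its intermediate steps are needed later. Let $Z>0$ satisfy $Ee^{-tZ}=e^{-t^\rho}$. The identity $\Gamma(s)x^{-s}=\int_0^\infty t^{s-1}e^{-tx}dt$ gives
$$E(1+A^{1/\rho}Z)^{-s}=I_s(A)/\Gamma(s).$$

**Lemma 2.** *The system (1.2) has a unique positive solution. The variables $q_1$ and $r_1$ converge in law to $(1+A^{1/\rho}Z)^{-1}$ and $(1+B^{1/\rho}Z)^{-1}$. The empirical distributions of $(q_j)$ and $(r_i)$ converge in probability to the same two laws.*

*Proof.* Integration by parts gives $1-I_1(A)=\rho AI_\rho(A)$. Hence every solution of (1.2) satisfies
$$1-I_1(A)=c\,(1-I_1(B)).\tag{2.9}$$
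This makes $B$ strictly increasing in $A$, whereas the second equation in (1.2) makes it strictly decreasing. So there is at most one solution.

By (2.8) and the Efron–Stein inequality, $p^{-1}\sum f(r_i)$ and $n^{-1}\sum f(q_j)$ have variance $O(1/n)$ for Lipschitz $f$. By approximation, they concentrate around their means for every continuous $f$ on $[0,1]$. Pass to a subsequence along which $c\lambda Er_1^\rho\to A$ and $\lambda Eq_1^\rho\to B$, for some $A,B\ge0$.

Let $\mathbf M$ be the off-diagonal part of $\mathbf R'$, so that $\|\mathbf M\|\le1$ and $\operatorname{tr}\mathbf M^2\le p$. The coordinates of $\mathbf y^K$ have mean and variance $O(1/n)$. The quadratic form of $\mathbf M$ in $\mathbf y^K-E\mathbf y^K$ therefore has second moment $O(1/n)$, and $|E\mathbf y^K|=O(n^{-1/2})$. Hence $(\mathbf y^K)^T\mathbf M\mathbf y^K\to0$ in probability. Letting $K\to\infty$ and using (2.2), we obtain
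$$q_1-\tilde q\xrightarrow{i.p.}0,\qquad\text{where }\tilde q=\Big(1+\sum_iy_i^2r_i'\Big)^{-1}.\tag{2.10}$$

The convergence of $\Lambda_n$ is locally uniform on $[0,\infty)$, by monotonicity. With (2.8) this gives $n^{-1}\sum_l\Lambda_n(tr_l')\to At^\rho$ in probability. Therefore, for each $t>0$,
$$\max_i\big|\Pi_i(t)-e^{-At^\rho}\big|\xrightarrow{i.p.}0,\qquad\text{where }\Pi_i(t)=\prod_{l\ne i}\Big(1-\frac{\Lambda_n(tr'_l)}n\Big).\tag{2.11}$$
The product over all $l$ has the same limit, and it equals $E[\exp(-t\sum_l y_l^2r_l')\mid\mathbf Y']$. Hence $q_1$ converges in law to $(1+A^{1/\rho}Z)^{-1}$.

The same argument for a row gives the limit of $r_1$. Taking moments of order $\rho$ shows that $(A,B)$ solves (1.2). By uniqueness, the whole sequence converges. ∎

### 2.5. A closed system of equations

Put $\bar k=p^{-1}\sum_ik_i$, and let $\Xi$ be any one of the variables $1$, $\Phi/n$ and $\bar k$. It is bounded by (2.5), and invariant under permutations of rows and of columns. Define $\Xi'$ and $\Xi''$ with the same normalizing factors. By Lemma 1 and (2.8), both $\Xi-\Xi'$ and $\Xi-\Xi''$ tend to zero in probability.

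**Lemma 3.** *For fixed $s>1/2$,*
$$\Gamma(s)E[\Xi q_1^{s-1}h_1]=I_s(A)E\Xi-c\lambda\omega\Gamma(\beta)I_{s+\beta-1}(A)\,E[\Xi r_1^{\beta-1}k_1]+o(1),\tag{2.12}$$
$$\Gamma(s)E[\Xi r_1^{s-1}k_1]=\lambda\omega\Gamma(\beta)I_{s+\beta-1}(B)\,E[\Xi q_1^{\beta-1}h_1]+o(1).\tag{2.13}$$

*Proof.* By (2.7), $q_1^{s-1}h_1=q_1^s-q_1^s\,\mathbf y^T\mathbf k'$. Exchangeability and Lemma 2 give $\Gamma(s)E[\Xi q_1^s]=I_s(A)E\Xi+o(1)$. It remains to evaluate $E[\Xi q_1^s\,\mathbf y^T\mathbf k']$.

With $J=\{i:|y_i|>1\}$, we have
$$|q_1^{s}\,\mathbf y^T\mathbf k'|\le1+\frac{|h_1|}{\sqrt{q_1}},\qquad|\tilde q^{s}\,\mathbf y^T\mathbf k'|\le|\hat{\mathbf y}^T\mathbf k'|+\sum_{i\in J}\frac{|k_i'|}{\sqrt{r_i'}}.$$
Both right-hand sides are bounded in $L^2$, by Lemma 1, (2.3) and the independence of $J$ and $\mathbf Y'$. Also, $\mathbf y^T\mathbf k'$ is tight by (2.2) and (2.3). Thus (2.10) and uniform integrability yield
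$$E[\Xi q_1^s\,\mathbf y^T\mathbf k']=E[\Xi'\tilde q^s\,\mathbf y^T\mathbf k']+o(1).$$

Write $\Gamma(s)\tilde q^s=\int_0^\infty t^{s-1}e^{-t}\prod_le^{-ty_l^2r_l'}dt$ and integrate over $\mathbf y$. Fubini's theorem applies because $|y_i|e^{-ty_i^2r_i'}\le(tr_i')^{-1/2}$ and $s>1/2$. We get
$$\Gamma(s)E[\tilde q^s\,\mathbf y^T\mathbf k'\mid\mathbf Y']=\int_0^\infty t^{s-1}e^{-t}\,\frac1n\sum_ik_i'\,\psi_n(tr_i')\,\Pi_i(t)\,dt.\tag{2.14}$$

The variable $H=n^{-1}\sum_i|k_i'|/\sqrt{r_i'}$ is bounded in $L^2$ by Lemma 1. By (2.4), replacing $\psi_n$ with $\psi$ in (2.14) causes an error of at most
$$o(1)\,H\int_0^\infty t^{s-1}e^{-t}(t^{-1/2}+t^2)\,dt.$$
Replacing next $\Pi_i(t)$ with $e^{-At^\rho}$ causes an error of at most
$$CH\int_0^\infty t^{s+\beta-2}e^{-t}\max_i\big|\Pi_i(t)-e^{-At^\rho}\big|\,dt.$$
This tends to zero in $L^1$, by (2.11) and because $s+\beta>1$.

Since $\psi$ is a power function, the integral now factorizes. By exchangeability of the rows,
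$$\Gamma(s)E[\Xi q_1^s\,\mathbf y^T\mathbf k']=c\lambda\omega\Gamma(\beta)I_{s+\beta-1}(A)\,E[\Xi'(r_1')^{\beta-1}k_1']+o(1).$$

To remove the primes, note that (2.8) and exchangeability give $E|k_1-k_1'|^2\le D/p$ and $E|r_1-r_1'|\le1/p$. The limit law of $r_1$ has no atom at zero. Moreover, $r_1^{\beta-1}k_1$ and its primed version are bounded in $L^2$, by Lemma 1 and $\beta>1/2$. This proves (2.12).

For (2.13), start from $r_1^{s-1}k_1=r_1^s\,\mathbf z^T\mathbf h''$ and repeat the argument with the second lines of (2.7) and (2.8). The sum in (2.14) now has $n$ terms, so the factor $c$ is absent, and $B$ takes the place of $A$. ∎

Put $U=E[\Xi q_1^{\beta-1}h_1]$ and $V=E[\Xi r_1^{\beta-1}k_1]$. Taking $s=\beta$ in Lemma 3 closes the system, because $2\beta-1=\alpha$:
$$U=\frac{I_\beta(A)}{\Gamma(\beta)}E\Xi-c\lambda\omega I_\alpha(A)V+o(1),\qquad V=\lambda\omega I_\alpha(B)U+o(1).$$
Its determinant is $1+W\ge1$, so
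$$U=\frac{I_\beta(A)\,E\Xi}{\Gamma(\beta)(1+W)}+o(1).$$
Now take $s=1$ in Lemma 3. By exchangeability,
$$E[\Xi\,\Phi/n]=E[\Xi h_1]=\phi\,E\Xi+o(1),\qquad E[\Xi\bar k]=E[\Xi k_1]=\kappa\,E\Xi+o(1).$$
The choice $\Xi=1$ identifies the limiting means. The other two choices show that the variances vanish. We have proved the following.

**Proposition 1.** *Let $\mathbf Y$ be a $p\times n$ matrix with i.i.d. entries satisfying (2.1) for some $\lambda>0$, and let $p/n\to c\in(0,\infty)$. Then $\Phi/n\to\phi$ and $\bar k\to\kappa$ in $L^2$, where $\phi$ and $\kappa$ are computed from $(c,\lambda)$ by (1.2)–(1.4) and (1.7).*

### 2.6. Convergence of the linear statistics

Proposition 1 gives the convergence in (1.4). By the Cauchy–Schwarz inequality,
$$I_\beta(A)^2\le I_1(A)I_\alpha(A),\quad\text{with equality only if }\alpha=1.\tag{2.15}$$
Hence $\phi\ge I_1(A)/(1+W)>0$. Since $A\le c\lambda$ and $B\le\lambda$, we also have $\phi(u)\to1$ as $u\to\infty$.

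Let $\xi_n(x)$ be the number of eigenvalues of $\mathbf S$ above $x$ minus the corresponding number for $\mathcal S$. By interlacing, $\xi_n\in\{0,1\}$, and
$$\operatorname{tr}g(\mathbf S)-\operatorname{tr}g(\mathcal S)=\int_0^\infty g'(x)\xi_n(x)\,dx.$$
Thus (1.4) says that $\int\xi_n(x)(x+u)^{-1}dx\to-\log\phi(u)$ in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $u>0$. Along it, for integers $K\ge1$,
$$\int_K^\infty\frac{\xi_n(x)}{1+x}\,dx\le2\int_0^\infty\frac{\xi_n(x)}{x+K}\,dx\to-2\log\phi(K),\tag{2.16}$$
and the limit is small for large $K$.

Consequently every weak-$*$ limit point $\xi$ of $\xi_n$ in $L^\infty(0,\infty)$ satisfies $\int\xi(x)(x+u)^{-1}dx=-\log\phi(u)$ for rational $u$. By uniqueness of the Stieltjes transform, $\xi$ is unique and nonrandom. This proves (1.5) for integrable $g'$, and (2.16) extends it to bounded $(1+x)g'(x)$. Taking $g(x)=\log(x+u)$ gives the identity for $\xi$ at every $u>0$.

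By Lemma 2, $u\,\underline m(-u)=\lim n^{-1}\operatorname{tr}\mathbf Q=I_1(A)$. So (1.1) fails at every $z<0$ if $\omega\ne0$. If $\omega=0$, it holds for $z<0$. It then extends to $\mathbb C\setminus[0,\infty)$ by (1.5), applied to the real and imaginary parts of $\log(x-z)$, and analytic continuation. Theorem 1 is proved. ∎

### 2.7. Derivation of (1.6)

The left side of (1.6) equals $Eq_1+(n-1)EQ_{12}$, and the right side equals $Eq_1$. Let $\mathbf R_0$ be $\mathbf R$ computed without the first two columns $\mathbf y_1,\mathbf y_2$. Put $\mathbf b_j=\mathbf R_0^{1/2}\mathbf y_j$ and $d_j=1+|\mathbf b_j|^2$. The Schur complement formula gives
$$-Q_{12}=\frac{\mathbf b_1^T\mathbf b_2}{d_1d_2-(\mathbf b_1^T\mathbf b_2)^2}=\sum_{l\ge0}\Big\langle\frac{\mathbf b_1^{\otimes(2l+1)}}{d_1^{\,l+1}},\frac{\mathbf b_2^{\otimes(2l+1)}}{d_2^{\,l+1}}\Big\rangle.$$
The absolute values of the terms sum to $|Q_{12}|\le1$. Given $\mathbf R_0$, the vectors $\mathbf b_1$ and $\mathbf b_2$ are i.i.d., so the conditional mean of each term is a squared norm. Hence $EQ_{12}\le0$. A scalar version of this positivity appears in [10]. ∎

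## 3. Proof of Theorem 2 and (1.8)

The Sherman–Morrison formula gives
$$u\,\mathbf w^T\big[(\mathcal S+u\mathbf I)^{-1}-(\mathbf S+u\mathbf I)^{-1}\big]\mathbf w=\frac{(\mathbf w^T\mathbf k)^2}{\Phi}.$$
Write $\mathbf w=p^{-1}(\mathbf w^T\mathbf 1)\mathbf 1+\mathbf w_0$, where $\mathbf w_0\perp\mathbf 1$. The coordinates of $\mathbf k$ are exchangeable, so $E\mathbf k\mathbf k^T$ acts as a scalar on $\mathbf 1^\perp$. Hence
$$E(\mathbf w_0^T\mathbf k)^2\le\frac{E|\mathbf k|^2}{p-1}\le C.$$
Therefore $(\mathbf w^T\mathbf k)^2/n=(\mathbf w^T\mathbf 1)^2\,\bar k^2/n+o_P(1)$, which tends to $\tau c\kappa^2$ by Proposition 1. This proves (a).

For (b), apply Proposition 1 to $\mathbf Y^T$. This matrix satisfies the hypotheses with $(c,\lambda)$ replaced by $(1/c,c\lambda)$. That replacement interchanges $A$ and $B$ and leaves $W$ unchanged. Thus
$$\int\frac u{x+u}\,dF_1^{\mathbf S}(x)=\frac{\mathbf 1^T\mathbf R\mathbf 1}p\xrightarrow{i.p.}\phi^*.$$
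Part (a) with $\tau=1$ then gives the limit for $\mathcal S$. Both limits tend to $1$ as $u\to\infty$, so no mass escapes and weak convergence follows.

If $\omega=0$, both limits equal $I_1(B)$, and so $F=G=\mathcal G$. If $\omega\ne0$, then $\phi^*<I_1(B)$ and $\kappa\ne0$, so $G$ differs from both $F$ and $\mathcal G$. A direct calculation gives
$$\phi^*+\frac{c\kappa^2}\phi-I_1(B)=-\frac{c\lambda^2\omega^2I_\beta(B)^2}{(1+W)\phi}\Big(I_1(A)I_\alpha(A)-I_\beta(A)^2\Big).$$
By (2.15), this is nonzero when $\omega\ne0$ and $\alpha\ne1$. Hence $\mathcal G\ne F$ in that case, and Theorem 2 is proved.

For (1.8), put $\mathbf s=\sqrt n\,\bar{\mathbf x}/a_n$ for the unshifted data, $\mathbf w=\mathbf 1/\sqrt p$ and $b_n=\mu\sqrt{np}/a_n$. Since $a_n=n^{1/\alpha+o(1)}$ and $\alpha>1$, we have $|b_n|\to\infty$. For the shifted data, the ratio of determinants in (1.8) is
$$1+(\mathbf s+b_n\mathbf w)^T(\mathcal S+u\mathbf I)^{-1}(\mathbf s+b_n\mathbf w).$$
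By Theorem 1, $1+\mathbf s^T(\mathcal S+u\mathbf I)^{-1}\mathbf s\to1/\phi$ in probability. The cross term is $O_P(|b_n|)$ by the Cauchy–Schwarz inequality. Now (1.8) follows from (b). ∎

## 4. Proof of Theorem 3

In this section $\mathbf Y$ has entries $X_{ij}/a_n$, and $\mathbf Y_m$ consists of its first $m$ columns. For $u\ge0$ put
$$\Phi_u(m)=\min_{\mathbf v}\big(|\mathbf 1-\mathbf Y_m^T\mathbf v|^2+u|\mathbf v|^2\big).$$
This is nondecreasing in $u$ and in $m$. When $\mathbf S$ is invertible, $\Phi_0(n)/n=\det\mathcal S/\det\mathbf S$. The task is to exchange the limits $u\downarrow0$ and $n\to\infty$. For this we bound the minimizer at $u=0$.

### 4.1. The limit of $\phi(u)$ at zero

By (2.9), $A<A_0$. So (1.2) shows that $B\to\infty$ as $\lambda\to\infty$, and then (2.9) gives $A\to A_0$. As $B\to\infty$,
$$I_\alpha(B)\sim\int_0^\infty t^{2\rho-1}e^{-Bt^\rho}dt=\frac1{\rho B^2}.$$
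Substituting $B=\lambda I_\rho(A)/\Gamma(\rho)$ in (1.3) yields $W\to W_0$, and hence $\phi\to\phi_0$. The function $\phi_0=\phi_0(c)$ is continuous on $(0,1)$, and it is positive by (2.15).

Since $\Phi_0(n)\le\Phi_u(n)$ for every $u>0$, Theorem 1 gives $(\Phi_0(n)/n-\phi_0)_+\to0$ in $L^1$. To obtain $\Phi_0(n)/n\to\phi_0$ in $L^1$, it remains to prove
$$\liminf_{n\to\infty}E\Phi_0(n)/n\ge\phi_0.\tag{4.1}$$

### 4.2. The distance from a row to the other rows

Put $\varepsilon_0=(1-c)/8$, and let $(1-\varepsilon_0)n\le m\le n$. Then $m-p\ge6\varepsilon_0n$ for large $n$. All constants below are uniform in $m$.

Let $\mathbf z^T$ be the first row of $\mathbf Y_m$, and let $\mathbf P$ be the projection onto the orthogonal complement of the other rows. Define
$$d=|\mathbf P\mathbf z|,\qquad\mathbf h=\mathbf P\mathbf 1,\qquad J=\{j:|z_j|>1\},\qquad L=\{j:h_j^2>1/\varepsilon_0\}.$$
Since $|\mathbf h|^2\le n$, we have $|L|\le\varepsilon_0n$. Let $\mathcal H_0$ be the $\sigma$-field generated by the other rows and $J$. Let $\mathcal H$ be generated by $\mathcal H_0$ and the values $z_j$, $j\in J\cup L$.

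The following estimate adapts the distance bounds of [15] and [6].

**Lemma 4.** *For large $n$, on the event $\{|J|\le\varepsilon_0n\}$,*
$$P(d\le t\mid\mathcal H)\le C\exp(-t^{-\rho}/C),\qquad n^{-2/5}\le t\le1.$$

*Proof.* We may assume that $t$ is below a small constant. Given $\mathcal H$, the coordinates outside $J\cup L$ are independent, with the law of $Y$ conditioned on $|Y|\le1$. In the stated range, $ta_n\to\infty$ uniformly. So at most $\varepsilon_0n$ of these coordinates exceed $t$ in modulus, except with probability $e^{-n/C}$. Condition also on their positions and values.

The remaining coordinates are i.i.d. and bounded by $t$. To bound their variance $\sigma^2$, note that $M(x)=E[X^2;|X|\le x]$ is regularly varying with index $2-\alpha$, and that $nM(a_n)/a_n^2$ has a positive limit. Also $\operatorname{Var}(X\mid|X|\le x)\sim M(x)$, because either $EX=0$ or $M(\infty)=\infty$. Potter's bound therefore gives $\sigma^2\ge t^{2-\rho}/(Cn)$.

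At most $3\varepsilon_0n$ coordinates have been fixed, and $\operatorname{tr}\mathbf P\ge m-p$. Hence, conditionally,
$$Ed^2\ge\sigma^2(m-p-3\varepsilon_0n)\ge t^{2-\rho}/C.$$

The distance $d$ is a convex $1$-Lipschitz function of the remaining coordinates. If $d_*$ is its conditional median, Talagrand's inequality [14] states that
$$P(|d-d_*|\ge x)\le4\exp\big(-x^2/(16t^2)\big).$$
In particular $Ed^2\le2d_*^2+Ct^2$. So for small $t$ we have $d_*\ge t^{1-\rho/2}/C\ge2t$. Taking $x=d_*/2$ proves the lemma. ∎

Let $\Omega_1=\{|J|\le\varepsilon_0n,\ d>n^{-2/5}\}$, and let $\Omega$ be the event that the corresponding inequalities hold for every row of $\mathbf Y_m$. Lemma 4 and a binomial tail bound give
$$P(\Omega)\to1,\qquad E[d^{-8}1_{\Omega_1}\mid\mathcal H]\le C.\tag{4.2}$$
On $\Omega$ the rows are linearly independent. Taking $m=n$ shows that $\mathbf S$ is invertible with probability tending to one.

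### 4.3. The size of the minimizer

On $\Omega$, the minimizer $\mathbf v$ in $\Phi_0(m)$ is unique, and its first coordinate is $v_1=\mathbf z^T\mathbf h/d^2$. Decompose
$$\mathbf z^T\mathbf h=\sum_{j\in J}z_jh_j+\sum_{j\in L}\hat z_jh_j+\sum_{j\notin L}\hat z_jh_j=:T_1+T_2+T_3 .$$

The term $T_2$ is $\mathcal H$-measurable, and $ET_2^2\le C$ by (2.3). The coefficients in $T_3$ are bounded, so (2.2) and Rosenthal's inequality give $ET_3^4\le C$. By (4.2) and the Cauchy–Schwarz inequality,
$$E[(T_2^2+T_3^2)\,d^{-4};\Omega_1]\le C.$$

Let $\delta_J$ be the decrease of the minimum at $u=0$, for the matrix of the other rows, when the columns in $J$ are deleted. The proof of the first inequality in (2.6) applies with $\mathbf P$ in place of $\mathbf Q$. It gives
$$T_1^2\le\delta_J\,|\mathbf P(\mathbf z-\hat{\mathbf z})|^2\le\delta_J\,(d+|\hat{\mathbf z}|)^2.$$
Here $\delta_J$ is $\mathcal H_0$-measurable and $E[|\hat{\mathbf z}|^4\mid\mathcal H_0]\le C$. Conditioning on $\mathcal H_0$ and using (4.2), we get $E[T_1^2d^{-4};\Omega_1]\le CE\delta_J$. By exchangeability of the rows,
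$$E[|\mathbf v|^2;\Omega]\le Cn\,(1+E\delta_J).\tag{4.3}$$

Lemma 1 does not bound $E\delta_J$ at $u=0$, so we choose $m$ by averaging. Let $\varphi(l)$ be the expected minimum at $u=0$ for a $(p-1)\times l$ matrix, with $\varphi(l)=0$ for $l\le0$. This function is nondecreasing, and $\varphi(n)\le n$. Let $N$ be binomial with parameters $n$ and $P(|Y|>1)$. The set $J$ is independent of the other rows, and $|J|$ is stochastically smaller than $N$. Hence
$$E\delta_J\le E[\varphi(m)-\varphi(m-N)].$$
The sum of the right-hand side over $1\le m\le n$ is at most $nEN\le Cn$. So for each $\varepsilon\in(0,\varepsilon_0]$ there is a nonrandom $m=m_n\in[(1-\varepsilon)n,n]$ for which $E\delta_J\le C/\varepsilon$.

### 4.4. Conclusion

On $\Omega$ we have $\Phi_u(m)\le\Phi_0(m)+u|\mathbf v|^2$. With $m$ chosen as above, (4.3) gives
$$E\Phi_0(n)\ge E\Phi_0(m)\ge E[\Phi_u(m);\Omega]-Cun/\varepsilon.$$
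Take a subsequence along which the lower limit in (4.1) is attained and $m/n\to\gamma\in[1-\varepsilon,1]$. Proposition 1 applies to $\mathbf Y_m/\sqrt u$, with parameters $(c/\gamma,\gamma u^{-\rho})$. Let $n\to\infty$ and then $u\downarrow0$. By (4.2) and Section 4.1,
$$\liminf_{n\to\infty} E\Phi_0(n)/n\ge\gamma\,\phi_0(c/\gamma).$$
Letting $\varepsilon\downarrow0$ proves (4.1).

Thus $\det\mathcal S/\det\mathbf S\to\phi_0>0$ in probability. This also shows that $\mathcal S$ is invertible with probability tending to one, and it gives the limit of $T^2$ in (1.10). By (1.9), $\phi_0\le1-c$, with equality exactly when $\omega=0$.

Hotelling's test compares $(n-p)T^2/(p(n-1))$ with a quantile of the $F_{p,n-p}$ distribution. For a fixed level this quantile tends to $1$, which proves the last assertion. ∎
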